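# A SHARP ERROR BOUND THRESHOLD FOR STOCHASTIC QUASI-SUBGRADIENT METHODS WITH BREGMAN PROJECTION ON CURVED DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Li, Yang and Yu obtained convergence rates for a stochastic quasi-subgradient method with Bregman projection under an error bound measured in the Bregman distance. This paper determines when an ordinary Euclidean error bound, of order $q$, can take its place. We consider $\beta$-Hölder quasi-convex constraints on a compact set, and kernels that are finite and Hölder continuous up to the boundary. Suppose that the set is a planar section of the kernel's domain in dimension at least three, and that its boundary has contact of order $s>1$ with the tangent at the unique solution. Then the threshold is $q=s\beta$, whatever the kernel. Below it the rate is polynomial, with an exponent independent of the error bound modulus. At it the rate is polynomial, but the exponent can be arbitrarily small. Above it there is no rate: for every null sequence, we construct three constraints and an initial point for which the error is at least that sequence infinitely often. This happens surely when all three constraints are used in each step, and with probability arbitrarily close to 1 when each is sampled with positive probability. For the von Neumann entropy on density matrices of any size, with any solution set, the rate is polynomial when $q\le2\beta$. This range is sharp already for $2\times2$ matrices.

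**Keywords.** Bregman distance; Convergence rate; Error bound; Lower bound; Quasi-convex feasibility problem; Subgradient method.

## 1. INTRODUCTION

Given closed convex sets $C,V\subseteq\mathbb R^n$ and quasi-convex functions $\{f_i:i\in I\}$, the *stochastic quasi-convex feasibility problem* (SQFP) asks for a point of

$$S:=\{x\in C\cap V: f_i(x)\le0\text{ for each }i\in I\},\tag{1.1}$$

when iteration $k$ has access only to a random finite batch $I_k\subseteq I$. Subgradient methods for this problem descend from Nedić's random method for convex constraints [15] and from the method of Censor and Segal for finitely many quasi-convex constraints [6]. Li, Li and Hu [12] treated the SQFP with the Euclidean projection.

Following the idea of Bregman [4] (see also [2, 11]), Hu, Li, Yang and Yu [9] replaced that projection by the one generated by a Legendre kernel $\varphi$ on $C$. They assumed $\beta$-Hölder constraints and the error bound

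$$\mathscr D_\varphi^p(S,x)\le\eta\,\mathbb E\Big\{\sum_{i\in I_k}f_i^+(x)\Big\}.\tag{1.2}$$

They proved convergence with probability 1 and, for $2p>\beta$, the rate $\mathbb E\{\operatorname{dist}(x_k,S)\}=O(k^{-\beta/(2(2p-\beta))})$. A growth condition in the Bregman distance also underlies the linear rates of [19].

The error bounds that one can usually verify are Euclidean:

$$\operatorname{dist}^q(x,S)\le\eta\,\mathbb E\Big\{\sum_{i\in I_k}f_i^+(x)\Big\}.\tag{1.3}$$

The difference matters on curved domains. Pauwels [16] showed that, for a continuous kernel on a compact domain, $x\to z$ always implies $\mathscr D_\varphi(z,x)\to0$ only if the domain is a polytope. Accordingly, (1.2) fails for every $p$ when the unique solution is a curved boundary point, such as a pure state among the $2\times 2$ density matrices (see Remark 5.1). The mismatch between Euclidean error bounds and Bregman geometry is also pointed out by Chen and So [7]. This raises the question of how far the theory of [9] extends under (1.3).

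The main contribution of this paper is a sharp answer. Let the kernel be finite and Hölder continuous up to the boundary. Let $n\ge3$, let $C\cap V$ be a compact planar section, and let its boundary behave like the graph of $|\xi|^s$ at the unique solution.

- If $\beta\le q<s\beta$, the error is $O(k^{-\nu})$ for an explicit range of $\nu$ that does not depend on $\eta$ (Theorem 4.1(i)).
- If $q=s\beta$, the error is $O(k^{-\nu})$ for some $\nu>0$, but no $\nu$ serves all instances (Theorems 4.1(ii) and 5.1(ii)).
- If $q>s\beta$, convergence from a suitable initial point can be arbitrarily slow, with three constraints. Weakening the critical error bound by a power of a logarithm is already enough (Theorem 5.1(i)).

The upper bounds are not confined to planar sections. For Hölder continuous kernels and compact $C\cap V$, they hold for $q=\beta$ on every domain, and for every $q\geq\beta$ when the domain is polyhedral and the solution is unique. They also hold for $\beta\le q\le2\beta$ for the von Neumann entropy on density matrices, with an arbitrary solution set.

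The closest negative results known to us are the following. Bolte and Pauwels [3] and Li and Wei [13] designed kernels for which Bregman iterates fail to converge. Azizian et al. [1] related polynomial slowdown at boundary solutions to the geometry of the kernel. Su et al. [18] gave polynomial last-iterate lower bounds in quantum games. Cai et al. [5] showed that optimistic multiplicative weights has no last-iterate rate that is uniform over matrix games. In Theorem 5.1(i), by comparison, the kernel is prescribed, the solution is unique, a Hölder error bound holds, and a single instance defeats a given rate. On that same instance, the Euclidean projection converges polynomially.

Section 2 collects notation and preliminary facts, and Section 3 recalls the method. Section 4 proves the convergence rates, and Section 5 proves the lower bounds.

## 2. NOTATIONS AND PRELIMINARY RESULTS

The norm $\|\cdot\|$ is Euclidean, $\mathbb S$ is the unit sphere, and $a^+:=\max\{a,0\}$. Symmetric matrices carry the Frobenius norm.

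**2.1. Quasi-subdifferential.** For a quasi-convex $f:\mathbb R^n\to\mathbb R$, put

$$\partial^Qf(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$

We call $f$ *$\beta$-Hölder with modulus $L$* if $|f(x)-f(y)|\le L\|x-y\|^\beta$ for all $x,y$. The next fact is due to Konnov [10]; see also [9, Lemma 2.1].

**Lemma 2.1.** *Let $f$ be quasi-convex and $\beta$-Hölder with modulus $L$, and let $f(z)\le0<f(x)$. Then $\langle g,x-z\rangle\ge(f(x)/L)^{1/\beta}$ for each $g\in\partial^Qf(x)\cap\mathbb S$.*

*Proof.* If $0\le r<(f(x)/L)^{1/\beta}$, then $f(z+rg)<f(x)$, and so $\langle g,z+rg-x\rangle\le0$. □

**2.2. Bregman distance.** The following assumption is in force throughout.

**Assumption 2.1.** The kernel $\varphi$ is a Legendre function with $\operatorname{dom}\varphi=C$ and is continuous on $C$. The set $K:=C\cap V$ is compact, $K^\circ:=V\cap\operatorname{int}C$ is nonempty, and $\varphi$ is $\sigma$-strongly convex on $K$.

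Let $\Delta$ be the diameter of $K$. For $x\in K^\circ$ and $y\in K$, define

$$\mathscr D_\varphi(y,x):=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\ \ge\ \tfrac\sigma2\|y-x\|^2,$$

$$\mathscr D_\varphi(S,x):=\min_{z\in S}\mathscr D_\varphi(z,x),\qquad \mathscr P_V(G,x):=\arg\min_{y\in K}\ \langle G,y\rangle+\mathscr D_\varphi(y,x).$$

By the sum rule, $\varphi$ is subdifferentiable at $x':=\mathscr P_V(G,x)$, so $x'\in K^\circ$. The optimality condition and the three point identity give $\sigma\|x'-x\|\le\|G\|$ and

$$\mathscr D_\varphi(y,x')\le\mathscr D_\varphi(y,x)+\langle G,y-x'\rangle-\mathscr D_\varphi(x',x)\quad\text{for each }y\in K.\tag{2.1}$$

**Definition 2.1.** Let $V$ be a two-dimensional affine plane and $s>1$. A point $z\in K$ has *contact order $s$* if there are orthonormal coordinates $(\xi,\zeta)\mapsto z+\xi e_1+\zeta e_2$ on $V$ and positive constants $a_0,a_1,\bar\zeta$ such that

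$$\{a_1|\xi|^s\le\zeta\le\bar\zeta\}\subseteq K\subseteq\{\zeta\ge a_0|\xi|^s\}.$$

**Example 2.1.** (i) *Von Neumann entropy.* Let $C$ be the cone of real positive semidefinite $m\times m$ matrices, $V:=\{\operatorname{tr}X=1\}$ and $\varphi(X):=\operatorname{tr}(X\log X)$. For $m=2$, the set $K$ is a disc in a three-dimensional space, and each of its boundary points has contact order 2.

(ii) *The $\ell_s$ ball.* Let $C$ be the unit $\ell_s$ ball of $\mathbb R^3$, $V:=\{x_3=0\}$ and $\varphi(x):=\frac12\|x\|^2-\sqrt{1-\|x\|_s^s}$. This kernel is $\frac12$-Hölder on $C$, and $(0,-1,0)$ has contact order $s$.

## 3. STOCHASTIC QUASI-SUBGRADIENT METHOD WITH BREGMAN PROJECTION

**3.1. The problem.** A *random control sequence* is an i.i.d. sequence of nonempty sets $I_k\subseteq I$ with $|I_k|\le M<\infty$.

**Assumption 3.1.** The set $S$ is nonempty. Each $f_i$ is quasi-convex and $\beta_i$-Hölder with modulus $L_i$ on $\mathbb R^n$, where $\beta_i\le1$, $\beta:=\inf_i\beta_i>0$ and $L:=\sup_iL_i<\infty$.

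**Definition 3.1.** The SQFP satisfies the *Euclidean error bound of order $q\ge\beta$* if (1.3) holds on $K$ for some $\eta>0$.

**3.2. The method.** The following is [9, Algorithm 3.1], with the condition on the weights from [9, Assumption 4.1]. Write $r_i(x):=(f_i^+(x)/L_i)^{1/\beta_i}$.

**Algorithm 3.1.** *The data are $x_1\in K^\circ$, a random control sequence, stepsizes $0<\underline v\le v_k\le\overline v<\sigma$, and weights $\lambda_{k,i}\ge\mu>0$ that are determined by $k$ and $I_k$ and sum to 1 over $i\in I_k$. At iteration $k$, take $g_{k,i}\in\partial^Qf_i(x_k)\cap\mathbb S$ for $i\in I_k$, and set*

$$x_{k+1}:=\mathscr P_V\Big(v_k\sum_{i\in I_k}\lambda_{k,i}\,r_i(x_k)\,g_{k,i},\ x_k\Big).$$

The vectors $g_{k,i}$ are measurable functions of $I_1,\dots,I_k$. We write $\mathbb E_k$ for the expectation given $I_1,\dots,I_{k-1}$.

## 4. CONVERGENCE ANALYSIS

**4.1. Basic inequalities.** The first lemma is the basic inequality of [9], in a form that also serves Section 5.

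**Lemma 4.1.** *Let $x\in K^\circ$, $z\in K$ and $G=v\sum_i\lambda_ir_ig_i$, where $\underline v\le v<\sigma$, $\lambda$ is a probability vector, $r_i\ge0$ and $\|g_i\|\le1$. Suppose that $\langle g_i,x-z\rangle\ge r_i$ whenever $r_i>0$. Put $R:=\sum_i\lambda_ir_i$, $c_0:=\underline v/2$ and $x':=\mathscr P_V(G,x)$. Then*

$$\|x'-x\|\le R\quad\text{and}\quad\mathscr D_\varphi(z,x')\le\mathscr D_\varphi(z,x)-c_0R^2.$$

*Proof.* We have $\|G\|\le vR$, which gives the first claim. Moreover, $\langle G,x-z\rangle\ge vR^2$ and

$$\langle G,x-x'\rangle-\mathscr D_\varphi(x',x)\le\|G\|^2/(2\sigma)\le vR^2/2.$$

Insert these bounds in (2.1) with $y=z$. □

By Lemmas 2.1 and 4.1, all iterates belong to

$$\Omega:=\{x\in K^\circ:\mathscr D_\varphi(z,x)\le\mathscr D_\varphi(z,x_1)\text{ for each }z\in S\}.$$

On a curved domain, $d(x):=\operatorname{dist}(x,S)$ alone need not control $\mathscr D_\varphi(S,x)$. We therefore allow a term that involves the gradient.

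**Definition 4.1.** The *comparison inequality of type $(\alpha,s)$*, with $0<\alpha\le1\le s$, holds if there is $A>0$ such that

$$\mathscr D_\varphi(S,x)\le A\big(d(x)^\alpha+\|\nabla\varphi(x)\|\,d(x)^s\big)\quad\text{for each }x\in\Omega.\tag{4.1}$$

Part (i) below is a quantitative form of the reflection argument in [16, Proposition 2].

**Lemma 4.2.** (i) *Let $\varphi$ be $\alpha$-Hölder on bounded subsets of $C$. Then (4.1) holds in each of the following cases:*

- *$s=1$;*
- *$S$ is a single point of contact order $s$;*
- *$S$ is a single point, $C$ is polyhedral, and $s\geq1$ is arbitrary.*

(ii) *In Example 2.1(i), (4.1) holds with $(\alpha,s)=(1,2)$ for every $m$ and every nonempty closed convex $S\subseteq K$.*

*Proof.* (i) Let $z$ be the point of $S$ nearest to $x$, and let $y$ be the point of $C$ nearest to $2x-z$. Then $\|y-x\|\le d(x)$, and convexity gives

$$\mathscr D_\varphi(z,x)\le\varphi(z)+\varphi(y)-2\varphi(x)+\|\nabla\varphi(x)\|\operatorname{dist}(2x-z,C).$$

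It remains to show that $\operatorname{dist}(2x-z,C)=O(d(x)^s)$. This distance is at most $d(x)$, which settles the first case and reduces the others to $x$ near $z$. In the second case, $(2\xi,\,2\zeta+a_1|2\xi|^s)\in K$ for $x=(\xi,\zeta)$ near $z$. In the third, $2x-z\in C$ for $x$ near $z$.

(ii) Take $Z_0$ in the relative interior of $S$. Its range $U$ contains the range of every member of $S$. The function $-\operatorname{tr}(Z_0\log X)$ is bounded on $\Omega$, so the null space of every $X\in\operatorname{cl}\Omega$ is orthogonal to $U$. By compactness, there are $d_0,\lambda_0>0$ with the following property: if $X\in\Omega$ and $d(X)\le d_0$, then the nearest point $Z\in S$ has all its eigenvalues in $\{0\}\cup[\lambda_0,1]$. Only such $X$ need be considered, since $\mathscr D_\varphi(S,\cdot)$ is bounded on $\Omega$.

Let $(z_i,u_i)$ and $(x_j,w_j)$ be the eigenpairs of $Z$ and $X$, and put $p_{ij}:=\langle u_i,w_j\rangle^2$. Expansion in these bases, as in [8], gives

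$$\mathscr D_\varphi(Z,X)=\sum_{i,j}p_{ij}\Big(z_i\log\frac{z_i}{x_j}-z_i+x_j\Big),\qquad d(X)^2=\sum_{i,j}p_{ij}(z_i-x_j)^2.$$

The terms with $z_i=0$ sum to at most $\sqrt m\,d(X)$ by the Cauchy–Schwarz inequality. For $z_i\ge\lambda_0$, the bracket is at most a constant times $(1+|\log x_j|)(z_i-x_j)^2$. This follows from Taylor's formula if $x_j\ge\lambda_0/2$, and from $z_i-x_j\ge\lambda_0/2$ otherwise. Finally, $|\log x_j|\le1+\|\nabla\varphi(X)\|$. □

**4.2. Convergence rate analysis.**

**Theorem 4.1.** *Suppose that Assumption 3.1, the comparison inequality of type $(\alpha,s)$, and the Euclidean error bound of order $q\le s\beta$ hold. Then the sequence generated by Algorithm 3.1 converges with probability 1 to a point $x^*\in S$, and*

$$\mathbb E\Big\{\sup_{l\ge k}\|x_l-x^*\|\Big\}=O(k^{-\nu})\tag{4.2}$$

(i) *for every $\nu<\dfrac{\alpha\beta}{2(2q-\alpha\beta)}$ if $q<s\beta$;*

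(ii) *for some $\nu>0$ if $q=s\beta$.*

*Proof.* Put $\gamma:=q/\beta\in[1,s]$, $d_k:=d(x_k)$, $\Psi_k:=\mathscr D_\varphi(S,x_k)$ and

$$R_k:=\sum_{i\in I_k}\lambda_{k,i}r_i(x_k)\le\Delta,\qquad\bar R_k:=\mathbb E_kR_k,\qquad T_k:=1+\sum_{l<k}R_l.$$

*Step 1: three estimates.* We have $\sum_{i\in I_k}f_i^+(x_k)\le ML\max\{1,\Delta\}(R_k/\mu)^\beta$. Thus Lemma 4.1, (1.3) and Jensen's inequality give a constant $\kappa$ with

$$\Psi_{k+1}\le\Psi_k-c_0R_k^2\quad\text{and}\quad d_k^\gamma\le\kappa\bar R_k.\tag{4.3}$$

By (2.1), $\mathscr D_\varphi(x_1,x_k)\le\sigma\Delta T_k$. If $B\subseteq C$ is a closed ball with center $x_1$ and radius $\varrho>0$, then convexity gives

$$\varrho\|\nabla\varphi(x_k)\|\le\max_B\varphi-\varphi(x_1)+\mathscr D_\varphi(x_1,x_k).$$

Hence (4.1) yields a constant $A_1$ with

$$\Psi_k\le A_1(d_k^\alpha+T_kd_k^s).\tag{4.4}$$

*Step 2: a weighted moment bound.* Decreasing $\alpha$ slightly if necessary, we may assume that $\alpha<\gamma$. Put $b:=\alpha/(\gamma-\alpha)$. Comparing $d^{\gamma-\alpha}$ with $1/\Theta$ shows that

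$$d^\alpha\le\Theta d^\gamma+\Theta^{-b}\quad\text{for all }d\ge0,\ \Theta>0.\tag{4.5}$$

We claim that there are constants $\Lambda,A_2$ with

$$\Psi_k\le\Lambda T_k\bar R_k+A_2T_k^{-b},\tag{4.6}$$

and that $\Lambda>0$ can be prescribed if $\gamma<s$. For $\gamma=s$, combine (4.3), (4.4) and (4.5) with $\Theta=T_k$. For $\gamma<s$, choose $d_0>0$ with $A_1d_0^{s-\gamma}=\Lambda/(2\kappa)$. Use (4.4) if $d_k\le d_0$, and $\Psi_k\le\Psi_1$ otherwise. This gives

$$\Psi_k\le A_3d_k^\alpha+\frac{\Lambda}{2\kappa}T_kd_k^\gamma$$

for some $A_3>0$. Now (4.5) with $\Theta=\Lambda T_k/(2\kappa A_3)$ proves the claim.

Take $a\in(0,b)$ such that $c_a:=a(1+\Delta)^a$ satisfies $c_a\Lambda\le c_0$. Every $a\in(0,b)$ is available if $\gamma<s$, and every sufficiently small $a$ is available if $\gamma=s$. Since $T_{k+1}\le(1+\Delta)T_k$, we have $T_{k+1}^a\le T_k^a+c_aT_k^{a-1}R_k$. By (4.3) and (4.6),

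$$\begin{aligned}\mathbb E_k\{\Psi_{k+1}T_{k+1}^a\}&\le\Psi_kT_k^a-c_0T_k^a\bar R_k^2+c_a\Psi_kT_k^{a-1}\bar R_k\\&\le\Psi_kT_k^a+c_aA_2T_k^{a-b-1}\bar R_k.\end{aligned}$$

On every sample path,

$$\sum_kT_k^{a-b-1}R_k\le(1+\Delta)^{b+1-a}\int_1^\infty T^{a-b-1}\,dT<\infty.$$

Therefore $\sup_k\mathbb E\{\Psi_kT_k^a\}<\infty$.

*Step 3: the rate.* Fix $\Theta\ge1$. The events $\mathscr A_k:=\{T_k\le\Theta,\ \Psi_k\ge2A_1\Theta^{-b}\}$ decrease with $k$. By (4.3)–(4.5), we have $\bar R_k\ge c_1\Psi_k/\Theta$ on $\mathscr A_k$, with $c_1>0$ independent of $\Theta$. Thus $u_k:=\mathbb E\{\Psi_k\mathbf 1_{\mathscr A_k}\}$ satisfies

$$u_{k+1}\le u_k-c_0c_1^2\Theta^{-2}u_k^2,$$

and so $u_k=O(\Theta^2/k)$. Outside $\mathscr A_k$, we have $\Psi_k\le\Theta^{-a}\Psi_kT_k^a+2A_1\Theta^{-b}$. Hence $\mathbb E\Psi_k=O(\Theta^2/k+\Theta^{-a})$, and the choice $\Theta=k^{1/(a+2)}$ gives $\mathbb E\Psi_k=O(k^{-a/(a+2)})$.

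In particular, the nonincreasing sequence $\{\Psi_k\}$ tends to 0 with probability 1. If $z_k\in S$ attains $\Psi_k$, then $\frac\sigma2\|x_l-z_k\|^2\le\Psi_k$ for all $l\ge k$. So the iterates converge to some $x^*\in S$, and

$$\sup_{l\ge k}\|x_l-x^*\|\le2\sqrt{2\Psi_k/\sigma}.$$

This proves (4.2) with $\nu=a/(2(a+2))$, which tends to the bound in (i) as $a\uparrow b$. □

**Remark 4.1.** (i) The bound on $\nu$ in Theorem 4.1(i) is the exponent of [9, Theorem 4.3(ii)] with $p=q/\alpha$, although (1.2) need not hold. By the Borel–Cantelli lemma along $k=2^j$, (4.2) also gives $\|x_k-x^*\|=O(k^{-\nu'})$ with probability 1 for every $\nu'<\nu$.

(ii) The critical case occurs naturally. By Sturm's error bound [17], a finite system of linear equations on density matrices with singularity degree at most one satisfies (1.3) with $\beta=1$ and $q=2$. Here each equation is written as two inequalities, each sampled with positive probability.

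## 5. LOWER BOUND ANALYSIS

In this section, $n\ge3$ and $z$ has contact order $s$. We translate so that $z=0$, write $x=(\xi,\zeta)$ for points of $V$, and fix a unit vector $e_3\perp V$. Let $\omega$ be the modulus of continuity of $\varphi$ on $K$. For $x\in K^\circ$, let $H(x)$ be the orthogonal projection of $\nabla\varphi(x)$ onto $V$, and put

$$t(x):=-\langle H(x),e_2\rangle,\qquad\Psi(x):=\mathscr D_\varphi(0,x).$$

The point $x'=\mathscr P_V(G,x)$ depends only on the component of $G$ in $V$. For $G\in V$, the optimality condition and the three point identity give

$$H(x')=H(x)-G,\qquad t(x')-t(x)=\langle G,e_2\rangle,\qquad\Psi(x)-\Psi(x')\le\langle G,x\rangle.\tag{5.1}$$

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\varphi,K,z,s,\underline v,\mu$.

The idea is the following. By (5.1), a step $G$ that is almost orthogonal to $x$ hardly decreases $\Psi$. Such steps can carry the iterate along the boundary toward $z$, and they can also carry it back. One constraint drives the motion toward $z$, and two others take turns in driving it away. A constraint that is not driving is made harmless by tilting its quasi-subgradient toward $e_3$.

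**5.1. Geometry near the solution.** Given $b_1>0$, call $x\in K^\circ$ *charged* if $0<\zeta\le\xi\le b_1$ and $\Psi(x)\ge8\omega(5\xi)$.

**Lemma 5.1.** *There exist $\theta\in(0,1)$ and $b_1\in(0,1/6)$, with $32\omega(5b_1)\le1$, such that the following assertions are true.*

(i) *Every charged point satisfies $t\asymp\Psi\xi^{-s}$ and*

$$2\theta^{s-1}\xi^s\le\zeta\le\tfrac12\theta^{1-s}\xi^s.\tag{5.2}$$

(ii) *For every sufficiently small $w>0$, there is a charged point with $\xi\asymp w$ and $1\le\Psi\lesssim1$.*

*Proof.* (i) Write $H=H(x)$ and $\Psi=\Psi(x)>0$. We have $|\langle H,x\rangle-\Psi|\le\Psi/8$. If $y\in K$ and $\|y\|\le3\xi$, then

$$\langle H,y\rangle\le\langle H,x\rangle+\varphi(y)-\varphi(x)\le\tfrac54\Psi.$$

Hence $2x\notin K$. For small $b_1$, this implies $\zeta<a_12^{s-1}\xi^s$. Also $\zeta\ge a_0\xi^s$, so (5.2) holds for a small $\theta$.

Next take $y=(\Lambda\xi,a_1\Lambda^s\xi^s)$ with $0<\Lambda\le2$, which is admissible for small $b_1$. We obtain

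$$\Lambda\langle H,x\rangle+\Lambda t\,(\zeta-a_1\Lambda^{s-1}\xi^s)\le\tfrac54\Psi.$$

The choice $\Lambda=2$ gives $t\gtrsim\Psi\xi^{-s}$. The choice $a_1\Lambda^{s-1}=a_0/2$ then gives $t\lesssim\Psi\xi^{-s}$.

(ii) Put $H_w:=(3/w,\,-1/(a_1w^s))$, and let $x$ maximize $\langle H_w,y\rangle-\varphi(y)+\varphi(0)$ over $y\in K$. Then $x\in K^\circ$, $H(x)=H_w$, and the maximum equals $\Psi(x)$. Testing $y=(w,a_1w^s)$ gives $\Psi(x)\ge3/2$ for small $w$.

The inequalities $\langle H_w,x\rangle\ge-\omega(\Delta)$ and $\zeta\ge a_0|\xi|^s$ imply $|\xi|\lesssim w$ and $\zeta\lesssim w^s$. Thus $\Psi(x)\le3\xi/w+o(1)$ as $w\to0$. It follows that $\Psi(x)\lesssim1$ and $\xi\ge w/3$, and that $x$ is charged for small $w$. □

**Remark 5.1.** Suppose that $S=\{z\}$. Under Assumption 3.1, the right side of (1.2) tends to 0 as $x\to z$. Lemma 5.1(ii) therefore shows that (1.2) fails for every $p$.

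**5.2. Three model functions.** We treat two regimes together:

- **(A)** $\varepsilon_j:=\varepsilon j^{-2}$;
- **(B)** $\varepsilon_j:=\varepsilon$, and $\varphi$ is $\alpha$-Hölder on $K$.

All statements below are for sufficiently small $\varepsilon>0$. For $j\ge1$, put

$$b_{j+1}:=\varepsilon_j^2b_j,\qquad\rho_j:=b_{j+3}^s.$$

Note that $\varepsilon_{j+1}\asymp\varepsilon_j$ and $\rho_{j+1}\asymp\varepsilon_j^{2s}\rho_j$. For $j\ge2$, *zone $j$* consists of the points that satisfy (5.2) and $b_{j+1}<\xi\le b_j$. In zone $j$,

$$\zeta\le\xi/4,\qquad\|x\|\le2\xi\le\theta,\qquad\rho_{j-1}\le\varepsilon_j\xi^s.$$

Define strictly convex functions on $V$ by

$$\begin{aligned}\ell_{j,u}(x)&:=\zeta-u^{s-1}\xi+\rho_j(\|x\|^2-1),\\ \tilde\ell_{j,u}(x)&:=u^{s-1}\xi-\zeta-\varepsilon_j(u^s+b_{j+1}^s)+\rho_j(\|x\|^2-1),\end{aligned}$$

and put

$$\begin{aligned}P_j&:=\varepsilon_j^{12s}\max_{\theta b_{j+1}\le u\le1}\min\{(1+u)\rho_j,\ \ell_{j,u}\},\\ Q_j&:=\varepsilon_j^{9s}\max_{0\le u\le1}\min\{(2-u)\rho_j,\ \tilde\ell_{j,u}\}.\end{aligned}$$

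We call the first entry of each minimum the *cap*. The model functions are

$$h_0:=\sup_jP_j,\qquad h_1:=\max\Big\{h_0,\sup_{j\text{ odd}}Q_j\Big\},\qquad h_2:=\max\Big\{h_0,\sup_{j\text{ even}}Q_j\Big\}.$$

All three vanish at 0. Let $i(j):=1$ for odd $j$, and $i(j):=2$ for even $j$.

**Lemma 5.2.** *For each $x$ in zone $j$ and each $i\in\{0,1,2\}$, there is $\mathbf n_i=\mathbf n_i(x)\in V$ with $0<\|\mathbf n_i\|\le2$ such that the following assertions are true.*

(i) *$\varepsilon_j^{12s}\rho_j\le h_i(x)\lesssim\varepsilon_j^{7s}\rho_j$ and $\langle\mathbf n_i,x\rangle\lesssim\varepsilon_j^{1-s}\xi^s$.*

(ii) *$\langle\mathbf n_0,e_2\rangle\ge\frac12$ and $\langle\mathbf n_{i(j)},e_2\rangle\le-\frac12$. For $i\in\{0,i(j)\}$, one has $\langle\mathbf n_i,x\rangle\lesssim\varepsilon_j\xi^s$.*

(iii) *If $m\ge\varepsilon_{j-1}^{9s}$, $y\in V\setminus\{x\}$ and $h_i(y)\le h_i(x)$, then*

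$$m\langle\mathbf n_i,x-y\rangle>h_i(x)-h_i(y).$$

*Proof. The values.* By (5.2), $\ell_{j,\theta\xi}(x)\ge2\rho_j$ and $\tilde\ell_{j,\xi/\theta}(x)\ge2\rho_j$. Hence

$$P_j(x)\ge\varepsilon_j^{12s}\rho_j,\qquad Q_j(x)\ge\varepsilon_j^{9s}\rho_j.$$

Since the cap in $Q_j$ strictly decreases with $u$, every maximizer for $Q_j(x)$ satisfies $u\le\xi/\theta$.

Using (5.2) and $u^s+b^s\ge u^{s-1}b$, we find for every $l$ that

$$\begin{aligned}\ell_{l,u}(x)>0&\ \Longrightarrow\ u<\xi/\theta,\\ \tilde\ell_{l,u}(x)>0&\ \Longrightarrow\ 0<u<\xi/\varepsilon_l\ \text{ and }\ \xi>\varepsilon_lb_{l+1}.\end{aligned}\tag{5.3}$$

If $l\le j-2$, then $\xi/\theta<\theta b_{l+1}$ and $\xi\le b_{l+2}\le\varepsilon_lb_{l+1}$. So $P_l(x),Q_l(x)\le0$ for these $l$.

The caps show that $P_l(x)<P_j(x)$ for $l\ge j+1$, and that $Q_l(x)\le2\varepsilon_j^{13s}\rho_j<P_j(x)$ for $l\ge j+2$. Thus every $h_i(x)$ is attained at an index $l$ with $|l-j|\le1$. The caps also give

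$$h_i(x)\lesssim\varepsilon_j^{7s}\rho_j,\qquad h_0(x)\lesssim\varepsilon_j^{10s}\rho_j.$$

In particular, $h_{i(j)}(x)=Q_j(x)>h_0(x)$.

*The vectors.* Choose a function $\ell=\ell_{l,u}$ or $\ell=\tilde\ell_{l,u}$ at which $h_i(x)$ is attained. Let $m_*\le\varepsilon_{j-1}^{9s}$ be its prefactor in $P_l$ or $Q_l$, and put $\mathbf n_i:=\nabla\ell(x)$. The bounds on $\|\mathbf n_i\|$ and $\langle\mathbf n_i,e_2\rangle$ are immediate.

By (5.3), $u$ can be moved within its interval in the direction that increases the cap. Maximality therefore forces $\ell(x)$ to be at most the cap. So $h_i(x)=m_*\ell(x)$ and $\ell(x)\le2\rho_l$.

If $\ell=\ell_{l,u}$, then $\langle\mathbf n_i,x\rangle\le\ell(x)+2\rho_l\le4\rho_l$. If $\ell=\tilde\ell_{l,u}$, then both

$$\langle\mathbf n_i,x\rangle\le u^{s-1}\xi+2\rho_l\quad\text{and}\quad\langle\mathbf n_i,x\rangle\le4\rho_l+\varepsilon_l(u^s+b_{l+1}^s).$$

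The first inequality and (5.3) complete (i). The second, with $l=j$ and $u\le\xi/\theta$, completes (ii).

*Separation.* Let $y$ be as in (iii). If $m_*\ell(y)>h_i(y)$, then a small move of $u$ that increases the cap makes both entries of the minimum at $y$ larger than $h_i(y)/m_*$. This contradicts the definition of $h_i(y)$. Hence $m_*\ell(y)\le h_i(y)$, and strict convexity gives

$$m_*\langle\mathbf n_i,x-y\rangle>m_*(\ell(x)-\ell(y))\ge h_i(x)-h_i(y)\ge0.$$

This implies (iii). □

**5.3. Steering the iterates.** Let $I=\{0,1,2\}$, and fix stepsizes and weights as in Algorithm 3.1. By Lemma 5.1(ii) with $w=\sqrt{b_3b_4}$, there is a charged point $x_1$ in zone 3 with $1\le\Psi(x_1)\lesssim1$. Consider the auxiliary iteration

$$x_{k+1}:=\mathscr P_V\Big(v_k\sum_{i\in I_k}\lambda_{k,i}\,h_i(x_k)\,m_{k,i}\,\mathbf n_i(x_k),\ x_k\Big).\tag{5.4}$$

It alternates between two kinds of *phase*, descents and ascents. When $x_k$ lies in zone $j$, the *driver* is the index 0 during a descent and the index $i(j)$ during an ascent. The multipliers are arbitrary subject to

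$$m_{k,i}\in(\tfrac14,\tfrac12)\ \text{ for the driver},\qquad m_{k,i}\in(\varepsilon_{j-1}^{9s},2\varepsilon_{j-1}^{9s})\ \text{ for the other indices}.\tag{5.5}$$

Divide the steps into consecutive *blocks*, each ending with the first step whose batch contains the current driver. The initial points of the blocks are called *marks*. A sequence of batches is *regular* if every block that starts in zone $j$, finished or not, has at most $1/\varepsilon_j$ steps.

Round $l$ consists of a descent that ends at the first mark in zone $J_l$, followed by an ascent that ends at the first mark in zone $j_{l+1}$. Here $j_1:=3$, and the remaining indices are chosen as follows.

- In regime (A), a sequence $\delta_k\to0$ is given. Put $J_0:=3$ and $j_{l+1}:=J_{l-1}+3$. Then choose $J_l>j_{l+1}$ so that $\delta_k\le b_{j_{l+1}+1}$ for all $k\ge J_l-3$.
- In regime (B), an integer $N\ge2$ is given. Put $j_l:=3N^{l-1}$ and $J_l:=j_{l+2}$. The required smallness of $\varepsilon$ may depend on $N$.

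**Lemma 5.3.** *Along every regular sequence of batches, and for all multipliers satisfying (5.5), the following assertions are true.*

(i) *All iterates are charged, and those of round $l$ satisfy $\xi\le b_{j_l-1}$. In particular, (5.4) is well defined.*

(ii) *The marks of round $l$ lie in zones $j_l-1,\dots,J_l+1$.*

(iii) *In each phase, the number of blocks that start in zone $j$ is at most $\exp(O(j\log(1/\varepsilon_j)))$.*

*Proof.* We argue by induction, assuming that (i) holds for $x_1,\dots,x_k$.

*One step.* By Lemma 5.2(iii) with $y=0$, Lemma 4.1 applies to (5.4). So $\Psi$ is nonincreasing. By Lemma 5.2(i) and (5.1), a step from zone $j$ changes $x$ and $t$ by $O(\varepsilon_j^{7s}\xi^s)$, and changes $\Psi$ by $O(\varepsilon_j^{6s}\xi^{2s})$.

Strong convexity gives $\Psi\gtrsim\xi^2\ge\xi^{2s}$, and then Lemma 5.1 gives $t\gtrsim\xi^s$. Thus the step multiplies each of $\xi,\zeta,t,\Psi$ by $1+O(\varepsilon_j^6)$. Throughout a block that starts in zone $j$, these quantities therefore stay within a factor $1+O(\varepsilon_j^5)$ of their initial values. In particular, a block meets at most two adjacent zones, and the marks skip no zone.

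*One block.* Let a finished block lead from a mark $x$ in zone $j$ to a mark $x'$. Let $r$ be the value of the driver's model function in the last step. By Lemma 5.2(ii), the driver contributes an amount of size $\asymp r$ to $t'-t$. This amount is positive in a descent and negative in an ascent. The driver also contributes $O(\varepsilon_jr\xi^s)$ to the bound (5.1) on $\Psi-\Psi'$.

The block contains at most $3/\varepsilon_j$ other terms. The numbers $\rho_j$ of adjacent zones differ by a factor $O(\varepsilon_j^{-2s})$. Hence Lemma 5.2(i) and (5.5) show that each such term has

$$h_i\,m_{k,i}\lesssim\varepsilon_j^{7s+9s-2s-12s}\,r=\varepsilon_j^{2s}r.$$

Together, these terms contribute $O(\varepsilon_j^{2s-1}r)$ to $t'-t$ and $O(\varepsilon_j^sr\xi^s)$ to the bound on $\Psi-\Psi'$. So $t'-t$ has the sign of the driver's contribution, and $|t'-t|\asymp r$. Since $\xi^s\asymp\Psi/t$, we obtain

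$$0\le\log(\Psi/\Psi')\lesssim\varepsilon_j\,|\log(t'/t)|.$$

Put $\tau:=\log(t/\Psi)$. From mark to mark, $\tau$ increases in a descent and decreases in an ascent. Moreover,

$$|\tau'-\tau|\le1,\qquad\log(\Psi/\Psi')\lesssim\varepsilon_j|\tau'-\tau|,\qquad\tau=s\log(1/\xi)+O(1).\tag{5.6}$$

*One phase.* By (5.6), $\xi$ never exceeds a constant multiple of its initial value during a descent, and never falls below a constant multiple of it during an ascent. Together with the stopping rules, this proves (ii) and the bound on $\xi$ in (i), also for $x_{k+1}$.

At the marks of one phase that lie in zone $j$, the values of $t$ are positive and $O(b_{j+1}^{-s})$. They are monotone, with gaps $\gtrsim\varepsilon_{j+1}^{12s}\rho_{j+1}$. Since $\log(1/b_{j+4})\lesssim j\log(1/\varepsilon_j)$, this proves (iii).

The values of $\tau$ at these marks are monotone and lie in an interval of length $O(\log(1/\varepsilon_j))$. By (5.6), the finished blocks of one phase that start in zone $j$ decrease $\log\Psi$ by a total of

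$$O\big(\varepsilon_j\log(1/\varepsilon_j)\big).\tag{5.7}$$

*The point $x_{k+1}$ is charged.* Its values of $\xi,\zeta,\Psi$ are within a factor 2 of those at the last mark. So $0<\zeta\le\xi$, and only the lower bound on $\Psi$ remains.

In regime (A), $j_{l+2}-1>J_l+1$. Each zone therefore contains marks of at most two rounds, that is, of at most four phases. The sum $\sum_j\varepsilon_j\log(1/\varepsilon_j)$ tends to 0 with $\varepsilon$, so (5.7) gives $\Psi\ge1/2$ at the last mark. Thus $\Psi(x_{k+1})\ge1/4\ge8\omega(5b_1)$.

In regime (B), (5.7) bounds the decrease of $\log\Psi$ in rounds $1,\dots,l$ by $O(N^2j_l\,\varepsilon\log(1/\varepsilon))$. If $x_{k+1}$ belongs to round $l$, it follows that $\Psi(x_{k+1})\ge\frac12\varepsilon^{\alpha j_l/3}$. On the other hand, $\xi\le b_{j_l-1}\le\varepsilon^{2j_l/3}$, so $\omega(5\xi)\lesssim\varepsilon^{2\alpha j_l/3}$. Hence $\Psi(x_{k+1})\ge8\omega(5\xi)$, and the induction is complete. □

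**5.4. The lower bound theorem.** We now turn (5.4) into a run of Algorithm 3.1. The constraints are built from suprema of truncated affine functions, a classical device in quasi-convex duality; see [14]. Put $\Phi(0):=0$ and, for $d>0$,

$$\Phi(d):=\begin{cases}c\min\{1,d\}^s\log^{-36s}(e+1/d)&\text{in regime (A)},\\ c\min\{1,d\}^s&\text{in regime (B)}.\end{cases}$$

In zone $j$, we have $\|x\|\le2b_j\le e^{-j}$ and $h_i(x)\gtrsim\varepsilon_j^{18s}b_j^s$. We can therefore fix $c>0$, depending on $\varepsilon$, so that the nondecreasing function $\Phi$ is 1-Lipschitz and $\Phi(\|x\|)<h_i(x)$ in every zone.

**Lemma 5.4.** *Let $\beta\in(0,1]$. There are quasi-convex functions $f_0,f_1,f_2$ on $\mathbb R^n$, each $\beta$-Hölder with modulus 1, such that $f_i(0)=0$ and $f_i\ge\Phi(\|\cdot\|)^\beta$, and with the following property. Along every regular sequence of batches, the unit quasi-subgradients in Algorithm 3.1, started at $x_1$, are unique, and the iterates satisfy (5.4) and (5.5).*

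*Proof.* We build the tree of finite regular sequences of batches in order of length. The root carries $x_1$. At a node with point $x$, we choose three multipliers $m_i(x)$ satisfying (5.5). Then (5.4) determines the points of its at most seven children.

The choice can be made so that all points of the tree are distinct. Indeed, by (5.1), the value of $H$ at a child is a nonconstant affine function of the multipliers, and distinct batches give distinct linear parts. At each node it thus suffices to avoid finitely many proper affine subspaces of $\mathbb R^3$.

Let $\mathscr T$ be the resulting set of points. By Lemma 5.3(ii) and (iii), the length of each round is bounded independently of the regular sequence. By Lemma 5.3(i), the points at depth $k$ therefore tend to 0 uniformly as $k\to\infty$. Consequently, for each $r>0$, only finitely many $x\in\mathscr T$ have $h_i(x)\ge r$.

For $x\in\mathscr T$, define the unit vector

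$$g_i(x):=m_i(x)\mathbf n_i(x)+\sqrt{1-\|m_i(x)\mathbf n_i(x)\|^2}\;e_3.$$

For $y\in\mathbb R^n$, put

$$F_i(y):=\max\Big\{\Phi(\|y\|),\ \sup_{x\in\mathscr T}\big(h_i(x)+\min\{0,\langle g_i(x),y-x\rangle\}\big)\Big\}.$$

Every term is quasi-convex and 1-Lipschitz, and hence so is $F_i$. Lemma 5.2(iii) with $y=0$ gives $F_i(0)=0$.

Fix $\bar x\in\mathscr T$. The terms with $h_i(x)<h_i(\bar x)$ are bounded everywhere by a single constant smaller than $h_i(\bar x)$. There are finitely many other terms with $x\ne\bar x$, and Lemma 5.2(iii) makes each of them smaller than $h_i(\bar x)$ at $\bar x$. The term $\Phi(\|\bar x\|)$ is smaller as well. Hence, in a neighborhood of $\bar x$,

$$F_i(y)=h_i(\bar x)+\min\{0,\langle g_i(\bar x),y-\bar x\rangle\},$$

and $F_i$ dominates this expression everywhere. It follows that

$$F_i(\bar x)=h_i(\bar x)\quad\text{and}\quad\partial^QF_i(\bar x)\cap\mathbb S=\{g_i(\bar x)\}.$$

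Put $f_i:=F_i^\beta$. This function is $\beta$-Hölder with modulus 1, has the same quasi-subdifferential as $F_i$, and satisfies $r_i=F_i$. Since $\mathscr P_V$ ignores the component along $e_3$, Algorithm 3.1 follows the tree. □

**Theorem 5.1.** *Let $n\ge3$, let $z$ have contact order $s$, and let $\beta\in(0,1]$ and $I=\{0,1,2\}$. Fix any stepsizes and weights allowed in Algorithm 3.1. In each case below, there exist $x_1\in K^\circ$ and quasi-convex functions $f_0,f_1,f_2$, each $\beta$-Hölder with modulus 1, such that $S=\{z\}$ and the stated conclusion holds for every choice of quasi-subgradients.*

(i) *Let $\delta_k\to0$ and $\pi\in(0,1)$, and let the random control sequence satisfy $\Pr(i\in I_1)>0$ for each $i$. Then the Euclidean error bound holds for every order $q>s\beta$, and*

$$\Pr\big(\operatorname{dist}(x_k,S)\ge\delta_k\text{ for infinitely many }k\big)\ge1-\pi.$$

*If $I_k\equiv I$, the iterates are deterministic and this event is certain.*

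(ii) *Let $\varphi$ be Hölder continuous on $K$, let $I_k\equiv I$, and let $\nu>0$. Then the Euclidean error bound of order $s\beta$ holds, and $\operatorname{dist}(x_k,S)\ge k^{-\nu}$ for infinitely many $k$.*

*Proof.* Take the functions of Lemma 5.4, in regime (A) for (i) and in regime (B) for (ii). The relations $f_i(0)=0$ and $f_i\ge\Phi(\|\cdot\|)^\beta$ give $S=\{0\}$ and the asserted error bounds. Along an infinite regular sequence of batches, every round ends, by Lemma 5.3. If round $l$ ends at time $k_l$, then

$$\|x_{k_l}\|>b_{j_{l+1}+1}.\tag{5.8}$$

If $I_k\equiv I$, each block has one step, so the sequence of batches is regular.

(i) No zone is skipped, so $k_l\ge J_l-3$. By (5.8) and the choice of $J_l$, we have $\|x_{k_l}\|\ge\delta_{k_l}$ for every $l$.

It remains to bound the probability that regularity fails. Put $\pi_0:=\min_i\Pr(i\in I_1)$. The driver is determined by the past. Hence a block that starts in zone $j$ is too long with conditional probability at most $(1-\pi_0)^{\lfloor1/\varepsilon_j\rfloor}$. At most four phases have marks in zone $j$. By Lemma 5.3(iii) and the union bound, the probability of failure is at most

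$$\sum_{j\ge2}\exp\Big(O\big(j\log(j^2/\varepsilon)\big)-\frac{\pi_0j^2}{2\varepsilon}\Big).$$

This is less than $\pi$ for small $\varepsilon$.

(ii) Choose $N\ge2$ with $N(s-1)\nu>1$. Each step changes $\xi$ by at most $\xi^s$, and by a factor of at most 2. Crossing the range $b_{J_l}\le\xi\le4b_{J_l}$ therefore takes $\gtrsim b_{J_l}^{1-s}$ steps, and so $k_l\gtrsim b_{J_l}^{1-s}$. Since $b_j=b_1\varepsilon^{2(j-1)}$ and $J_l=Nj_{l+1}$, (5.8) gives

$$\limsup_{l\to\infty}\frac{\log(1/\|x_{k_l}\|)}{\log k_l}\le\frac1{N(s-1)}<\nu.$$

This proves (ii). □

**Remark 5.2.** (i) For Hölder continuous kernels, Lemma 4.2 and Theorems 4.1 and 5.1 give the three cases announced in the introduction. For the von Neumann entropy, the range $q\le2\beta$ cannot be enlarged, even for $m=2$. Since $s>1$ is arbitrary in Example 2.1(ii), $q=\beta$ is the only order that guarantees a rate for all Hölder continuous kernels on all compact domains.

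(ii) The iterates in Theorem 5.1 do converge to $z$ with probability 1, because (4.3) gives $\sum_k\mathbb E\,d_k^{2q/\beta}<\infty$. What fails is any bound on the last iterate. If the Euclidean projection onto $K$ is used on the same instance, then [9, Theorem 4.3] gives a polynomial rate.

(iii) The plane $V$ can be removed when $C$ and $\varphi$ are symmetric about it, as in Example 2.1(ii). Start from the instance with $I_k\equiv I$ and equal weights. Add the mirror images of the three constraints, use all six with equal weights, and replace $V$ by $\mathbb R^3$. The components along $e_3$ cancel, and the iterates are unchanged.

(iv) The initial point is part of the construction, and the constraints are not convex. For $I_k\equiv I$, Theorem 5.1(i) excludes every rate for $\mathbb E\{\operatorname{dist}(x_k,S)\}$. For other controls, including one sampled constraint per step, it excludes almost sure rates and estimates of the form (4.2). It makes no claim about $\mathbb E\{\operatorname{dist}(x_k,S)\}$ at fixed times for those controls.

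## REFERENCES

[1] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, On the rate of convergence of Bregman proximal methods in constrained variational inequalities, arXiv:2211.08043, 2022.

[2] H. H. Bauschke and J. M. Borwein, Legendre functions and the method of random Bregman projections, Journal of Convex Analysis, 4 (1997), 27–67.

[3] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Mathematical Programming, 195 (2022), 553–603.

[4] L. M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, USSR Computational Mathematics and Mathematical Physics, 7 (1967), 200–217.

[5] Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng, Fast last-iterate convergence of learning in games requires forgetful algorithms, Advances in Neural Information Processing Systems, 37 (2024).

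[6] Y. Censor and A. Segal, Algorithms for the quasiconvex feasibility problem, Journal of Computational and Applied Mathematics, 185 (2006), 34–50.

[7] H. Chen and A. M.-C. So, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035, 2026.

[8] I. S. Dhillon and J. A. Tropp, Matrix nearness problems with Bregman divergences, SIAM Journal on Matrix Analysis and Applications, 29 (2007), 1120–1146.

[9] Y. Hu, J. Li, C. Yang, and C. K. W. Yu, Stochastic quasi-subgradient methods with Bregman projection for stochastic quasi-convex feasibility problems, Journal of Nonlinear and Variational Analysis, 10 (2026), 687–701.

[10] I. V. Konnov, On convergence properties of a subgradient method, Optimization Methods and Software, 18 (2003), 53–62.

[11] V. Kostic and S. Salzo, The method of Bregman projections in deterministic and stochastic convex feasibility problems, arXiv:2101.01704, 2021.

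[12] G. Li, M. Li, and Y. Hu, Stochastic quasi-subgradient method for stochastic quasi-convex feasibility problems, Discrete and Continuous Dynamical Systems - S, 15 (2022), 713–725.

[13] W. Li and K. Wei, Does policy mirror descent converge in policy with non-decomposable mirror maps? A counterexample, arXiv:2610.19853, 2026.

[14] J. E. Martínez-Legaz, Quasiconvex duality theory by generalized conjugation methods, Optimization, 19 (1988), 603–652.

[15] A. Nedić, Random algorithms for convex minimization problems, Mathematical Programming, 129 (2011), 225–253.

[16] E. Pauwels, On the nature of Bregman functions, arXiv:2302.02689, 2023.

[17] J. F. Sturm, Error bounds for linear matrix inequalities, SIAM Journal on Optimization, 10 (2000), 1228–1248.

[18] Y. Su, E.-V. Vlatakis-Gkaragkounis, and P. Xiong, Average- and last-iterate lower bounds for optimistic matrix mirror-prox in quantum zero-sum games, arXiv:2609.38835, 2026.

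[19] L. Zhang, H. Chen, H. Wang, and H. Zhang, Stochastic block Bregman projection with Polyak-like stepsize for possibly inconsistent convex feasibility problems, arXiv:2603.29348, 2026.
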